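# Pairwise Correlations Control the Screened Model: Sure Screening for Every Ultrahigh-dimensional Design

Claude

*Autonomous unpublished manuscript*

**Abstract.** Marginal screening keeps the $d$ variables most correlated with the response. Ahmed and Bajwa asked how small $d$ can be for an arbitrary design matrix, and answered the question for designs whose pairwise correlations are all very small. This paper treats every design, under the same uniform prior on the support. First, it shows that a sparse combination of randomly chosen variables is no more correlated with the design than one variable is. For $q$-th moments the loss is independent of $q$, where Khintchine's inequality loses $\sqrt q$. For tails the loss is an unavoidable logarithm that does not involve the number of variables $p$. Second, it bounds the screened model from both sides. Suppose each variable has correlation above $\mu$ with at most $D$ variables. Then $(k+1)D$ variables suffice to retain all $k$ active ones, once the smallest normalized coefficient exceeds a multiple of $\mu\sqrt{\log(k/\mu)}$ plus the usual mean and noise terms. A lower bound of the same form holds for every design. Third, it closes the polynomial gap, left by the earlier analysis, between verifiable and distribution-specific guarantees for Gaussian designs.

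## I. Introduction

Consider the linear model $y=X\beta+\text{noise}$ with $n$ samples and $p$ variables, of which only $k$ are active. In the ultrahigh-dimensional setting $\log p$ grows like a power of $n$, and a sparse regression on all variables can be too expensive. A common remedy is to rank the variables by $|X_j^\top y|$ and keep the top $d$. This is called *sure screening* when all active variables survive with high probability [2].

Screening differs from exact selection because it may keep variables that resemble the active ones. Designs in genomics and text analysis contain many such near copies. A theory of screening should therefore allow strong correlations and say what they cost in terms of $d$. Its conditions should also be checkable on the given matrix, and should avoid spare factors of $\log p$, since each costs a power of $n$. Our goal is a theory with these properties.

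### A. Relationship to Prior Work

Fan and Lv [2] and Fan and Song [3] study random designs and bound $d$ through the largest eigenvalue of the population covariance. For a fixed design the corresponding eigenvalue is at least $p/n$, so this route gives little. The works [6]–[8] give conditions under which marginal or linear statistics separate the active variables from all inactive ones.

The closest work is the ExSIS analysis of Ahmed and Bajwa [1], which builds on [4]. It uses a uniform prior on the support and assumes that every pairwise correlation is at most $\mu$. The interference in each marginal correlation is then bounded by a multiple of $\mu\sqrt{\log p}\,\|\beta\|_2$. This leaves two gaps.

First, one strongly correlated pair voids the guarantee. In fact, the hypothesis of [1, Theorem 1] already ranks the active variables first, so it covers only cases in which $d=k$ suffices. Second, the factor $\sqrt{\log p}$ is costly. For Gaussian designs the coherence-based guarantee allows sparsity $n/\log^2p$, while a direct calculation allows $n/\log p$. This gap is discussed in [1, Sec. IV-C].

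Related average-case analyses use random signs [9], or mean-square correlations and norms of the Gram matrix [10], [11]. They also need small worst-case correlation and pay for a union bound over the variables. More recent work treats the conditioning of incoherent subsets of coherent dictionaries [12], logarithm-free basis pursuit for subsampled unitary matrices [13], and prediction for arbitrary designs on random supports [14]. These results do not bound the size of a marginally screened model.

Several known ideas enter our proofs. The tensor form of the Cauchy–Schwarz inequality underlies the packing bounds of Welch and Alon [15], [16]. Our decomposition of distributions is in the spirit of [17], [18], and our use of conditional mutual information resembles correlation rounding [19]. We also use the Johnson bound argument from coding theory.

### B. Our Contributions

We prove two comparison theorems for arbitrary matrices with unit columns. Theorem 1 compares the tail of the marginal correlations with the tail of the pairwise correlations. Theorem 2 compares their moments. Both rest on a structural result: any distribution on the columns is, up to a small remainder, a mixture of pieces under which truncated correlations are sub-Gaussian. The sub-Gaussian parameter is the one a Gaussian design with the same $q$-th correlation moment would have. To our knowledge, these results and the self-improving argument behind them are new.

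The comparison theorems give sure screening guarantees in terms of quantities computable from $X^\top X$ (Theorems 3 and 4). Corollary 1 places the smallest usable $d$ between two neighborhood sizes of the correlation graph. In the special case studied in [1], the factor $\log p$ is replaced by $\log(k/\mu)$, which closes the Gaussian gap up to a factor $\log n$.

### C. Notation and Organization

We write $[p]=\{1,\dots,p\}$ and $G=X^\top X$, and $u$ is the uniform probability vector on $[p]$. Inequalities between vectors and absolute values of matrices are entrywise. We put $\|W\|_{L^q}=(\mathbb E|W|^q)^{1/q}$. Relative entropy is $\mathrm{KL}$ and mutual information is $\mathsf I$. The letter $C$ denotes absolute constants that may change from line to line.

Sec. II formulates the problem and Sec. III proves the comparison theorems. Sec. IV applies them to arbitrary designs and Sec. V to Gaussian designs. Sec. VI concludes. The lemmas are proved in the appendices.

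## II. Problem Formulation

Let $y=X\beta+\eta$, where $X\in\mathbb R^{n\times p}$ is a fixed matrix with unit columns $X_1,\dots,X_p$, and $\eta\sim\mathcal N(0,\sigma^2I)$ is independent of $\beta$.

We use the prior underlying [1], [4]. Arbitrary nonzero values $z_1,\dots,z_k$ are fixed, distinct positions $I_1,\dots,I_k$ are drawn uniformly at random, and $\beta_{I_t}=z_t$. All other entries vanish. We write $\mathcal S=\{I_1,\dots,I_k\}$ and $\beta_{\min}=\min_t|z_t|$.

> **Algorithm 1 (marginal screening).** Given $X$, $y$ and $d$, compute $w=X^\top y$ and return the set $\widehat{\mathcal S}_d$ of indices of the $d$ largest $|w_j|$.

The *minimum model size* (MMS) is the least $d$ with $\mathcal S\subset\widehat{\mathcal S}_d$. The questions of [1] are which designs admit sure screening, how small $d$ can be, and how $d$ trades against sparsity. We answer them through the following quantities, each computable in polynomial time.

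**Definition 1 (Correlation Degree and Moments).** For $0<\mu<1$ and even $q$, let
$$
\mathcal N_\mu(i)=\{j:|G_{ij}|>\mu\},\qquad D(\mu)=\max_i|\mathcal N_\mu(i)|,\qquad \mu_q=\Big(\frac1{p^2}\sum_{i,j}G_{ij}^q\Big)^{1/q}.
$$
Also let $\mathcal N_\mu(\mathcal S)=\bigcup_{i\in\mathcal S}\mathcal N_\mu(i)$, and let $\nu=\frac1{p-1}\max_i|\sum_{j\ne i}G_{ij}|$ be the average coherence of [4].

Here $\mu$ is a level that the user is free to choose. Since $i\in\mathcal N_\mu(i)$, we have $D(\mu)=1$ exactly when the worst-case coherence is at most $\mu$.

## III. Sufficient Conditions for Sure Screening

The first result says that almost all large marginal correlations belong to neighbors of active variables.

**Theorem 1 (Comparison of Tails).** *There is an absolute constant $c_1$ with the following property. Let $\mu,\delta\in(0,1/e]$ and $D=D(\mu)$, and suppose $k^2D\le\delta\mu p$. Put*
$$
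b=c_1\mu\sqrt{\log\frac{k}{\mu\delta}}+\nu\frac{|\sum_t z_t|}{\|\beta\|_2}.
$$
*With probability at least $1-5\delta$:*

*(i) $|X_i^\top X\beta-\beta_i|\le b\|\beta\|_2$ for every $i\in\mathcal S$;*

*(ii) fewer than $D/2$ indices $j\notin\mathcal N_\mu(\mathcal S)$ have $|X_j^\top X\beta|>b\|\beta\|_2$.*

For the second result, define the seminorm
$$
\|v\|_{X,q}=\Big(\frac1p\sum_j(X_j^\top v)^q\Big)^{1/q}.
$$

**Theorem 2 (Comparison of Moments).** *There is an absolute constant $c_2\ge1$ with the following property. Let $q\ge14$ be even and $\delta\in(0,1/e]$, and suppose $k\le\delta e^q$ and $k^2\le\delta p$. Put*
$$
b_q=c_2\mu_q\sqrt{\log(1/\delta)}+\nu\frac{|\sum_t z_t|}{\|\beta\|_2}.
$$
*Then $\|X\beta\|_{X,q}\le b_q\|\beta\|_2$ with probability at least $1-4\delta$.*

### A. Discussion

When $D=1$, Theorem 1 gives the two inequalities in the screening condition of [1], with a parameter $b$ free of $\log p$. The term containing $\nu$ accounts for the mean of the interference. It is at most $\mu$ if $\nu\le\mu/\sqrt n$ and $k<n$, as assumed in [1]. If the $z_t$ have independent random signs, it is absorbed by the first term with probability $1-\delta$, because the hypotheses of Theorem 1 imply $\nu\le2\mu$.

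The leading terms have the best possible order for fixed $\delta$. For Theorem 2, take $k=1$ and any design in which the rows of $|G|$ are permutations of each other. Then $\|X\beta\|_{X,q}=\mu_q\|\beta\|_2$.

For Theorem 1, take $n=2^r$ and $X=[I,H]$, with $H$ the normalized Walsh–Hadamard matrix. Let $\mu=n^{-1/2}$, so that $D=1$. Let $k$ be the largest even integer at most $r/2$, and let $z_t=(-1)^t$. With probability tending to one, $\mathcal S$ contains at least $k/3$ columns of $I$, with linearly independent labels in $\mathbb F_2^r$. At least $\sqrt n$ columns of $H$ then match all their signs. An inactive one has correlation at least $\mu k/3$ with $X\beta$, which is of order $\mu\sqrt{\log(1/\mu)}\,\|\beta\|_2$.

Random signs cannot replace the random support. For $k\ge1/\mu$, take the columns $e_1,\dots,e_k$ together with
$$
\sqrt{\mu/k}\,\sum_t\epsilon_te_t+\sqrt{1-\mu}\,f_\epsilon,\qquad\epsilon\in\{\pm1\}^k,
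$$
where all $e_t$ and $f_\epsilon$ are orthonormal. Then $D(\mu)=1$, yet every sign vector on the first $k$ columns produces interference $\sqrt\mu\,\|\beta\|_2$.

### B. Proof of Theorems 1 and 2

The plan is to draw each active variable in two stages: first a piece of the design, and then a variable from that piece. The fluctuation within a piece turns out to be sub-Gaussian with a small parameter. The means of the pieces are short vectors and are handled separately.

Fix an even *order* $q\ge14$ and a *level* $\tau>0$. Split $G=A^\tau+R^\tau$, where $A^\tau_{ij}=G_{ij}\mathbf 1\{|G_{ij}|\le\tau\}$. For a probability vector $\pi$ on $[p]$, let $\mu_q(\pi)=(\sum_{i,j}\pi_i\pi_jG_{ij}^q)^{1/q}$.

**Definition 2.** A probability vector $\pi$ is *thin* if $\mu_q(\pi)\le e^{-20}\tau$. It is *regular* if every probability vector $\rho$ satisfies
$$
(\rho-\pi)^\top A^\tau(\rho-\pi)\le\frac{4\tau}{q}\,\mathrm{KL}(\rho\|\pi).
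$$
We let $\gamma_j^\tau(\pi)$ be the least $\gamma\geq 0$ such that $Y=A^\tau_{jI}-(A^\tau\pi)_j$, with $I\sim\pi$, satisfies $\mathbb Ee^{\lambda Y}\le e^{\gamma^2\lambda^2/2}$ for all real $\lambda$.

Hoeffding's lemma gives $\gamma_j^\tau(\pi)\le\tau$. Both thinness and regularity persist when the order is lowered.

We record three elementary facts. For independent random vectors $U,V$ we have $\mathbb E(U^\top V)^q=\langle\mathbb EU^{\otimes q},\mathbb EV^{\otimes q}\rangle$. If $U',V'$ are independent copies, Cauchy–Schwarz therefore gives
$$
\|U^\top V\|_{L^q}^2\le\|U^\top U'\|_{L^q}\,\|V^\top V'\|_{L^q}.\tag{1}
$$
Directly from the definition,
$$
\|X\pi\|_2^2\le\mu_q(\pi),\qquad\rho\le e^{aq}\pi\ \Longrightarrow\ \mu_q(\rho)\le e^{2a}\mu_q(\pi).\tag{2}
$$
Finally, $|R^\tau_{ij}|\le\tau^{1-q}G_{ij}^q$, so (1) shows that
$$
\pi^\top|R^\tau|\pi'\le\tau e^{-20q}\quad\text{for thin }\pi,\pi'.\tag{3}
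$$

We need three lemmas, proved in Appendices A–C. The second is the main step.

**Lemma 1.** *For $0<\varepsilon<1$, every probability vector $\pi$ is a finite mixture $\sum_{c\ge0}\omega_c\pi^c$ in which $\omega_0=\varepsilon$, every piece satisfies $\pi^c\le e^q\pi/\varepsilon$, and every piece with $c\ge1$ is regular.*

**Lemma 2.** *There is an absolute constant $c_0\ge4$ such that the following hold at every order and level.*

*(a) If $\pi$ is thin and regular and $\pi'$ is thin, then*
$$
\pi'\{j:\gamma^\tau_j(\pi)>c_0\tau/\sqrt q\}\le e^{-q}.
$$

*(b) Let $\pi_1,\dots,\pi_K$ be thin and regular probability vectors, with $K\le e^q$. Let $I_s\sim\pi_s$ be independent, let $\|a\|_2=1$, and put $Z=\sum_sa_s(X_{I_s}-X\pi_s)$. If $Z'$ is an independent copy of $Z$, then $\|Z^\top Z'\|_{L^q}\le c_0\tau$.*

**Lemma 3.** *Let $\mu,\delta\in(0,1/e]$. Let $v_1,\dots,v_k$ be independent random vectors with $\|v_t\|_2^2\le2\mu$ and $\|X^\top v_t\|_\infty\le2\mu$. Let $\|z\|_2=1$ and $v=\sum_tz_t(v_t-\mathbb Ev_t)$. With probability at least $1-\delta$, fewer than $D(\mu)/4$ indices have $|X_j^\top v|>C\mu\sqrt{\log(1/(\mu\delta))}$.*

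In both proofs below we normalize $\|z\|_2=1$. We also take $I_1,\dots,I_k$ independent and uniform, reading $X\beta$ as $\sum_tz_tX_{I_t}$. This changes probabilities by at most $k^2/(2p)\le\delta/2$.

*Proof of Theorem 1.* Put $\Lambda=\log(k/(\mu\delta))$, $\tau=2e^{20}\mu$, $A=A^\tau$ and $R=R^\tau$. Since $A_{ji}=G_{ji}$ for $i\notin\mathcal N_\mu(j)$, we have $|(Au)_j|\le\nu+D/p$. As $\sqrt kD/p\le\mu$,
$$
\Big|\sum_tz_t\Big|\,|(Au)_j|\le\nu\Big|\sum_tz_t\Big|+\mu.\tag{4}
$$

*Part (i).* Except with probability $k^2D/(2p)\le\delta/2$, no two of the $I_t$ are equal or neighbors. The interference at $I_t$ is then $\sum_{s\ne t}z_sA_{I_tI_s}$. Given $I_t$, the mean of this sum is bounded by the right side of (4) plus $\tau$. By Hoeffding's inequality, it deviates from its mean by more than $\tau\sqrt{2\Lambda}$ with probability at most $\delta/k$. Thus (i) fails with probability at most $3\delta/2$.

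*Part (ii).* Define
$$
W_j=\sum_tz_t\big(A_{jI_t}-(Au)_j\big).
$$
By (4), it suffices to show that fewer than $D/2$ of the $|W_j|$ exceed $C\mu\sqrt\Lambda$, except with probability $3\delta$.

Let $L=\log(p/D)$. If $L<42\Lambda$, the expected number of $j$ with $|W_j|>10\tau\sqrt\Lambda$ is at most $2pe^{-50\Lambda}\le\delta D/2$, and Markov's inequality finishes the proof.

Otherwise, let $q$ be the largest even integer at most $L/(3\Lambda)$. Then $q\ge14$ and $L\le6q\Lambda$. Apply Lemma 1 to $u$ with $\varepsilon=e^{-\Lambda}$. For every piece and every $j$,
$$
\pi^c(\mathcal N_\mu(j))\le e^{q+\Lambda-L}\le e^{-q\Lambda}\le\min\{\mu^q,\mu/k\}.
$$
Consequently,
$$
\mu_q(\pi^c)\le2\mu,\qquad\|X^\top X\pi^c\|_\infty\le2\mu,\qquad\|R\pi^c\|_\infty\le\mu/k.\tag{5}
$$
In particular, every piece is thin.

For $c\ge1$, put $\ell_j^c=c_0^2\tau^2/\gamma_j^\tau(\pi^c)^2\in[16,\infty]$. We claim that
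$$
\#\{j:\ell^c_j\le m\}\le De^{6m\Lambda}\quad\text{for every integer }m\ge16.\tag{6}
$$
For $m\ge q$ the right side is at least $p$. For $m<q$, take the even $r\in\{m+1,m+2\}$, so that $r\le q$, and let $T=\{j:\ell_j^c<r\}$. If $|T|\ge De^{r\Lambda}$, the uniform distribution $\pi'$ on $T$ satisfies
$$
\mu_r(\pi')^r\le\mu^r+D/|T|\le2\mu^r.
$$
It is then thin at order $r$, and Lemma 2(a) gives $\pi'(T)\le e^{-r}$. This is impossible, so (6) holds.

Generate $I_t$ by drawing a label $\kappa_t\sim\omega$ and then $I_t\sim\pi^{\kappa_t}$. Put
$$
U_j=\sum_tz_t\big(A_{jI_t}-(A\pi^{\kappa_t})_j\big),\qquad v=\sum_tz_t(X\pi^{\kappa_t}-Xu).
$$
Since $u$ is the average of the pieces, (5) gives $|W_j-U_j-X_j^\top v|\le2\mu$. By (2), (5) and Lemma 3, fewer than $D/4$ of the $|X_j^\top v|$ exceed $C\mu\sqrt\Lambda$, except with probability $\delta$.

Some label equals zero with probability at most $ke^{-\Lambda}\le\delta$. Condition on labels that are all nonzero, and put $\ell_j=\min_t\ell_j^{\kappa_t}$. Then $U_j$ is sub-Gaussian with parameter at most $c_0\tau/\sqrt{\ell_j}$. By (6), the expected number of $j$ with $|U_j|>6c_0\tau\sqrt\Lambda$ is at most
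$$
\sum_j2e^{-18\Lambda\ell_j}\le2kD\sum_{m\ge16}e^{6(m+1)\Lambda-18m\Lambda}\le\delta D/4.
$$
So this number is below $D/4$, except with probability $\delta$. Adding the failure probabilities proves the theorem. ∎

*Proof of Theorem 2.* Take $\tau=e^{26}\mu_q$ and apply Lemma 1 to $u$ with $\varepsilon=e^{-2q}$. By (2), every piece is thin and $\|X\pi^c\|_2^2\le e^6\mu_q$. With labels $\kappa_t$ and $v$ as above,
$$
X\beta=Z+v+\Big(\sum_tz_t\Big)Xu,\qquad Z=\sum_tz_t(X_{I_t}-X\pi^{\kappa_t}).
$$

Except with probability $ke^{-2q}\le\delta$, all labels are nonzero. Given such labels, (1) and Lemma 2(b) yield $\mathbb E\|Z\|_{X,q}^q\le(c_0\tau\mu_q)^{q/2}$. Hence $\|Z\|_{X,q}\le C\mu_q$, except with probability $e^{-q}\le\delta$.

Next, $\mathbb E\|v\|_2^2\le e^6\mu_q$. The bounded differences inequality gives $\|v\|_2\le C\sqrt{\mu_q\log(1/\delta)}$, except with probability $\delta$. By (1) with a constant vector, $\|v\|_{X,q}\le\sqrt{\mu_q}\,\|v\|_2$.

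Finally, $\|Xu\|_{X,q}\le\nu+1/p$ and $\sqrt k/p\le p^{-1/q}\le\mu_q$. The triangle inequality completes the proof. ∎

## IV. Screening of Arbitrary Design Matrices

### A. Screening and the Correlation Degree

**Theorem 3.** *Under the hypotheses of Theorem 1, suppose*
$$
\beta_{\min}>2b\|\beta\|_2+2\sigma\sqrt{2\log\frac{4p}{\delta D}}.
$$
*Then, with probability at least $1-7\delta$, we have $\mathcal S\subset\widehat{\mathcal S}_d$ for all $d\ge(k+1)D-1$.*

*Proof.* Let $\lambda=\sigma\sqrt{2\log(4p/(\delta D))}$. Each $|X_j^\top\eta|$ exceeds $\lambda$ with probability at most $\delta D/(2p)$. Except with probability $2\delta$, this happens for fewer than $D/2$ indices and for no active one.

On this event and that of Theorem 1, every active $|w_i|$ exceeds $b\|\beta\|_2+\lambda$. At most $D-1$ indices outside $\mathcal N_\mu(\mathcal S)$ do so, and $|\mathcal N_\mu(\mathcal S)|\le kD$. ∎

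Neighborhood sizes also bound the screened model from below.

**Corollary 1.** *There is an absolute constant $c_3\in(0,1)$ with the following property. Let $\sigma=0$, $\theta\in(0,1/5)$, $\delta\in(0,1/e]$ and $\mu=c_3\theta/\sqrt{\log(1/(\theta\delta))}$. Suppose $\nu\le\theta^2/4$ and $D(\mu)\le\delta\mu\theta^4p$.*

*(i) For all coefficient values with $\beta_{\min}\ge\theta\|\beta\|_2$, we have $\mathrm{MMS}\le(1+\theta^{-2})D(\mu)$ with probability at least $1-7\delta$.*

*(ii) For some such values, $\mathrm{MMS}>\min_i|\mathcal N_{5\theta}(i)|$ with probability at least $1-\delta$.*

*Proof.* In (i) we have $k\le\theta^{-2}$. Thus $\nu\sqrt k\le\theta/4$, and the first term of $b$ is below $\theta/4$ when $c_3$ is small. Theorem 3 applies.

For (ii), take $z=(1,2\theta)$. Except with probability $D(\theta)/p\le\delta$, we have $|G_{I_1I_2}|\le\theta$, so that $|w_{I_2}|\le3\theta$. Every $j\in\mathcal N_{5\theta}(I_1)$ has $|w_j|>3\theta$ and is ranked above $I_2$. ∎

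### B. Screening and the Correlation Moments

**Theorem 4.** *Under the hypotheses of Theorem 2, suppose $\beta_{\min}>15(b_q\|\beta\|_2+\sigma\sqrt q)$. Then, with probability at least $1-7\delta$, we have $\mathcal S\subset\widehat{\mathcal S}_d$ for all $d\ge pe^{-q}$.*

*Proof.* We again use independent positions. Since $\mathbb E\|\eta\|_{X,q}^q\le(\sigma\sqrt q)^q$, the proof of Theorem 2 shows that
$$
\|y\|_{X,q}\le b_q\|\beta\|_2+e\sigma\sqrt q,
$$
except with probability $4\delta$.

The vector $y^{(t)}=y-z_tX_{I_t}$ is independent of $I_t$. By Markov's inequality, except with probability $2ke^{-q}\le2\delta$, every $t$ satisfies
$$
|X_{I_t}^\top y^{(t)}|\le e\|y^{(t)}\|_{X,q},\qquad\|X_{I_t}\|_{X,q}\le e\mu_q.
$$
It follows that
$$
|w_{I_t}|\ge\beta_{\min}-e\|y\|_{X,q}-e^2\mu_q\|\beta\|_2>e\|y\|_{X,q}.
$$
At most $pe^{-q}$ of the $|w_j|$ can exceed $e\|y\|_{X,q}$. ∎

### C. Discussion

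Suppose all variables have comparable neighborhood sizes, as in a stationary design. Corollary 1 then determines the worst-case MMS at signal ratio $\theta$. It equals the correlation degree, up to a factor of order $\theta^{-2}$ in size and $\sqrt{\log(1/\theta)}$ in level. Neither loss involves $n$ or $p$. For inhomogeneous designs, the largest and smallest degrees may be far apart.

Theorem 4 gives a trade-off between sparsity and model size. For coefficients of equal magnitude and fixed $\delta$, it reduces the dimension by a factor $e^q$ at sparsity up to a multiple of $\mu_q^{-2}$, subject to the stated size, mean and noise conditions. Khintchine's inequality, with the same information, gives only $\mu_q^{-2}/q$. In ultrahigh dimension $q$ can be a power of $n$.

Both theorems allow worst-case coherence equal to one. When $D=1$, the gain over [1] requires $\log p\gg\log(k/(\mu\delta))$. Taking $\delta$ polynomially small in $p$ returns the earlier order.

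## V. Screening of Gaussian Design Matrices

We now return to the gap discussed in [1]. Let $X$ be a matrix of independent standard Gaussian entries with its columns normalized.

**Corollary 2.** *Suppose $n^4\le p\le e^{n/500}$, $k<n$, and*
$$
\beta_{\min}>C\sqrt{\frac{\log n\,\log p}{n}}\,\|\beta\|_2+C\sigma\sqrt{\log p}.
$$
*Then $\widehat{\mathcal S}_k=\mathcal S$ with probability at least $1-7/n-11/p$. The guarantee uses $X$ only through its worst-case and average coherences.*

*Proof.* Put $\mu=8\sqrt{(\log p)/n}\le1/e$. By [5, Theorem 8], with probability at least $1-11/p$, the worst-case coherence is at most $\sqrt{15\log p}/(\sqrt n-\sqrt{12\log p})$, and $\nu$ is at most this quantity divided by $\sqrt n$. Hence $D(\mu)=1$ and $\nu\le\mu/\sqrt n$. Apply Theorem 3 with $\delta=1/n$. ∎

Take $\sigma=0$, $\log p\asymp n^\alpha$ and $\beta_{\min}/\|\beta\|_2\asymp n^{-\kappa}$. The coherence analysis of [1] requires $\alpha<1/2-\kappa$. Corollary 2 requires only $\alpha<1-2\kappa$, the range obtained in [2] and [1, Sec. V] from distributional assumptions. Thus the two coherences already certify that range.

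## VI. Conclusion

Under a uniform prior on the support, the pairwise correlations of a design control its marginal correlations with a sparse response, however many variables there are. This gives verifiable bounds on the screened model for designs with strong correlations, and it removes the dimension factor from the coherence-based screening condition. Our absolute constants are large, and finding practical values remains open. It would also be useful to narrow the gap between the two degrees in Corollary 1 for inhomogeneous designs.

## Appendix A: Proof of Lemma 1

Write $A=A^\tau$. Given a probability vector $r$, let $\rho$ maximize
$$
F(\rho)=\rho^\top A\rho-\frac{4\tau}q\mathrm{KL}(\rho\|r)
$$
over probability vectors supported in the support of $r$. The entropy term has infinite slope at the boundary, so $\rho$ is positive on that support. Stationarity gives
$$
\rho_i\propto r_i\exp\big(q(A\rho)_i/(2\tau)\big).
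$$
The exponent lies in $[-q/2,q/2]$, so $\rho\le e^qr$. Stationarity also cancels the linear terms in $F(\rho')-F(\rho)$, leaving
$$
0\ge F(\rho')-F(\rho)=(\rho'-\rho)^\top A(\rho'-\rho)-\frac{4\tau}q\mathrm{KL}(\rho'\|\rho)
$$
for every $\rho'$ supported in the support of $r$. For other $\rho'$ the relative entropy is infinite. Hence $\rho$ is regular.

Start with remainder $\pi$. While its mass exceeds $\varepsilon$, normalize it to obtain $r\le\pi/\varepsilon$ and construct $\rho$. Subtract the largest multiple of $\rho$ that leaves the remainder nonnegative and of mass at least $\varepsilon$. Each step either removes a support point or brings the mass to $\varepsilon$, so the process ends. The final normalized remainder is $\pi^0$. ∎

## Appendix B: Proof of Lemma 2

Fix $X$ and $q$. Let $B$ be the least nonnegative number that can replace $c_0$ in (a) simultaneously for all levels $\tau$ and all admissible $\pi,\pi'$. Hoeffding's lemma gives $B\le\sqrt q$. Steps 1 and 2 prove (b) with constant $C(1+B)$. Step 3 deduces $B\le C\sqrt{1+B}$.

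**Step 1 (Tail Bound).** In the setting of (b), let $P$ be the product law of $I=(I_1,\dots,I_K)$ and its copy $I'$. Let $E$ be any event with $P(E)\ge e^{-6q}$. We show that
$$
\big|\mathbb E_P[Z^\top Z'\mid E]\big|\le C(1+B)\tau.\tag{7}
$$

Put $Q=\frac12P(\cdot\mid E)+\frac12P$. Since $\mathbb E_PZ^\top Z'=0$, it suffices to bound $|\mathbb E_QZ^\top Z'|$. Until (7) is proved, expectations and informations refer to $Q$.

The density $dQ/dP$ lies in $[\frac12,e^{6q}]$. Thus $\mathrm{KL}(Q\|P)\le6q$. Moreover, the conditional law of any coordinates given any others is at most $e^{7q}$ times their law under $P$.

Let $\mathcal F_{st}$ be generated by $I_1,\dots,I_{s-1},I'_1,\dots,I'_{t-1}$. Two applications of the chain rule give
$$
\sum_{s,t\le K}\mathsf I(I_s;I'_t\mid\mathcal F_{st})=\mathsf I(I;I')\le\mathrm{KL}(Q\|P)\le6q.\tag{8}
$$

*Step 1a: conditional means.* Define
$$
m_{st}=\mathbb E[X_{I_s}\mid\mathcal F_{st}]-X\pi_s,\qquad m'_{st}=\mathbb E[X_{I'_t}\mid\mathcal F_{st}]-X\pi_t.
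$$
The first is a martingale in $t$, with final value $m_s:=m_{s,K+1}$. The second is a martingale in $s$, with final value $m'_t:=m'_{K+1,t}$.

Let $\alpha_s$ be the law of $I_s$ given $\mathcal F_{s,K+1}$. Then $|\alpha_s-\pi_s|\le e^{7q}\pi_s$. Regularity and (3) give
$$
\|m_s\|_2^2=(\alpha_s-\pi_s)^\top G(\alpha_s-\pi_s)\le\frac{4\tau}q\mathrm{KL}(\alpha_s\|\pi_s)+\tau e^{-6q}.
$$
By the chain rule, the expected relative entropies sum to at most $6q$. The same argument applies to $I'$, so
$$
\sum_s\mathbb E\|m_s\|_2^2\le25\tau,\qquad\sum_t\mathbb E\|m'_t\|_2^2\le25\tau.\tag{9}
$$

*Step 1b: one pair.* Fix $s,t\le K$ and write $\mathcal F=\mathcal F_{st}$. Apply Lemma 1, at level $\tau'=e^{20}\tau$ and with $\varepsilon=e^{-2q}$, to the law of $I'_t$ given $\mathcal F$. Draw the label $\kappa$ from its posterior distribution given $(\mathcal F,I'_t)$, using fresh randomness, and call the corresponding piece $\rho$.

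Given $(\mathcal F,\kappa)$, the index $I'_t$ has law $\rho\le e^{10q}\pi_t$. The law of $I_s$ given $(\mathcal F,\kappa)$ is a mixture of its laws given $(\mathcal F,I'_t)$, so it is at most $e^{7q}\pi_s$. By (2), both laws are thin at level $\tau'$, and $\|X\rho\|_2^2\le\tau$.

We have the identity
$$
\begin{aligned}
\mathbb E(X_{I_s}-X\pi_s)^\top(X_{I'_t}-X\pi_t)
={}&\mathbb E\,m_{st}^\top m'_{st}+\mathbb E(m_{s,t+1}-m_{st})^\top X\rho\\
&+\mathbb E\big[G_{I_sI'_t}-(G\rho)_{I_s}\big].
\end{aligned}\tag{10}
$$
To see it, subtract the first term on the right. What remains is the expected inner product of $X_{I_s}-\mathbb E[X_{I_s}\mid\mathcal F]$ with $X_{I'_t}=X\rho+(X_{I'_t}-X\rho)$. The part $X\rho$ gives the second term, because $\kappa$ and $I_s$ are independent given $\mathcal F_{s,t+1}$. The other part has mean zero given $\mathcal F$ and gives the third term.

Split the third term using $G=A^{\tau'}+R^{\tau'}$. The pair $(I_s,I'_t)$ has law at most $e^{7q}\pi_s\otimes\pi_t$. Replacing $I'_t$ by a fresh draw from $\rho$ gives a law at most $e^{17q}\pi_s\otimes\pi_t$. Since $|R^{\tau'}|\le|R^\tau|$, (3) bounds the contribution of $R^{\tau'}$ by $2\tau e^{-3q}$.

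For $A^{\tau'}$ we use the transportation inequality [20]: if $Y$ is centered and $\gamma$-sub-Gaussian under $\rho$, then $|\mathbb E_{\tilde\rho}Y|\le\gamma\sqrt{2\mathrm{KL}(\tilde\rho\|\rho)}$. Take $\tilde\rho$ to be the law of $I'_t$ given $(\mathcal F,\kappa,I_s)$. By Cauchy–Schwarz, the contribution of $A^{\tau'}$ is at most
$$
\big(\mathbb E\,\gamma^{\tau'}_{I_s}(\rho)^2\big)^{1/2}\sqrt{2\,\mathsf I(I_s;I'_t\mid\mathcal F,\kappa)}.
$$
The piece $\rho$ is regular unless $\kappa=0$, so the definition of $B$ gives
$$
\mathbb E\,\gamma^{\tau'}_{I_s}(\rho)^2\le\tau'^2\big(B^2/q+e^{-q}+e^{-2q}\big)\le\tau'^2(1+B)^2/q.
$$
Also,
$$
\mathsf I(I_s;I'_t\mid\mathcal F,\kappa)\le\mathsf I(I_s;I'_t,\kappa\mid\mathcal F)=\mathsf I(I_s;I'_t\mid\mathcal F).
$$

*Step 1c: summation.* Multiply (10) by $a_sa_t$ and sum over $s,t$.

- The first terms contribute at most $25\tau$, by Jensen's inequality, Cauchy–Schwarz and (9).
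- The second terms contribute at most $\sqrt\tau\,(\sum_{s,t}\mathbb E\|m_{s,t+1}-m_{st}\|_2^2)^{1/2}\le5\tau$, by orthogonality of martingale increments and (9).
- The third terms contribute at most $\sqrt{12}(1+B)\tau'+2K\tau e^{-3q}$, by Cauchy–Schwarz and (8).

This proves (7). Let $r_0=C(1+B)\tau$ be its right side. Neither event $\{\pm Z^\top Z'>r_0\}$ can have probability $e^{-6q}$ or more, so
$$
P(|Z^\top Z'|>r_0)\le e^{-5q}.\tag{11}
$$

**Step 2 (Moment Bound).** We use the Hoffmann-Jørgensen inequality [21, Proposition 6.8]. For a sum $S$ of independent symmetric vectors $\xi_s$, it states that
$$
\Pr(\|S\|>r)\le(8\cdot3^q)^{-1}\ \Longrightarrow\ \mathbb E\|S\|^q\le2\cdot3^q\big(r^q+\mathbb E\max_s\|\xi_s\|^q\big).
$$
Symmetrization gives the following form, for centered summands and any seminorm:
$$
\Pr(\|S\|>r)\le e^{-2q}\ \Longrightarrow\ (\mathbb E\|S\|^q)^{1/q}\le C\Big[r+\Big(\sum_s\mathbb E\|\xi_s\|^q\Big)^{1/q}\Big].\tag{12}
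$$

Let $M=\|Z^\top Z'\|_{L^q}$ and $\xi_s=a_s(X_{I_s}-X\pi_s)$. Define the seminorms
$$
\Phi(v)=\|Z^\top v\|_{L^q},\qquad\Psi(v)=\Big(\sum_s\mathbb E(\xi_s^\top v)^q\Big)^{1/q}.
$$
By Jensen's inequality, (1) and $\sum_sa_s^q\le1$, we have $\|\Psi(Z')\|_{L^q}\le2\sqrt{\tau M}$.

By (11) and Markov's inequality, outside a set of $Z'$ of probability $2e^{-3q}\le e^{-2q}$ we have both
$$
P(|Z^\top Z'|>r_0\mid Z')\le e^{-2q},\qquad\Psi(Z')\le2e^3\sqrt{\tau M}.
$$
For such $Z'$, the scalar case of (12) gives $\Phi(Z')\le C(r_0+\sqrt{\tau M})$.

Now apply (12) to the sum $Z'$ with the seminorm $\Phi$. By symmetry between $Z$ and $Z'$, its last term equals $\|\Psi(Z')\|_{L^q}$. We obtain $M\le C(r_0+\sqrt{\tau M})$, and hence
$$
\|Z^\top Z'\|_{L^q}\le C(1+B)\tau.\tag{13}
$$

**Step 3 (Return to a Single Column).** Let $\pi,\pi'$ be as in (a), and let $\psi\ge20\tau$. Suppose the set $T=\{j:\gamma_j^\tau(\pi)>\psi/\sqrt q\}$ has $\pi'(T)>e^{-q}$. We show that $\psi\le C\sqrt{1+B}\,\tau$.

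Fix $j\in T$. Let $\gamma=\gamma_j^\tau(\pi)$, let $Y$ be as in Definition 2, and let $\varphi(\lambda)=\log\mathbb Ee^{\lambda Y}$. Note that $|Y|\le2\tau$. We claim that some $\lambda$ satisfies
$$
|\lambda|\ge1/(2\tau),\qquad\varphi(\lambda)\ge\gamma^2\lambda^2/10.\tag{14}
$$
By minimality of $\gamma$, some $\lambda_0\ne0$ has $\varphi(\lambda_0)\ge0.4\gamma^2\lambda_0^2$. If $|\lambda_0|\geq 1/(2\tau)$ we are done. Otherwise use
$$
1+x+x^2/3\le e^x\le1+x+x^2\qquad(|x|\le1).
$$
The upper bound gives $\mathbb EY^2\ge0.4\gamma^2$. The lower bound gives $\varphi(\lambda)\ge\lambda^2\mathbb EY^2/4$ at $\lambda=1/(2\tau)$. This proves (14).

Combining (14) with $\varphi(\lambda)\le2\tau|\lambda|$ and $\gamma>20\tau/\sqrt q$ gives $100/q\le\gamma^2\lambda^2\le q$. So $K=\lceil q/(\gamma^2\lambda^2)\rceil$ satisfies
$$
K\le q^2,\qquad q\le K\gamma^2\lambda^2\le2q.
$$
Let $S$ be a sum of $K$ independent copies of $Y$. Then $\mathbb Ee^{\lambda S}\ge e^{q/10}$ and $\mathbb Ee^{2\lambda S}\le e^{4q}$. By the Paley–Zygmund inequality, with probability at least $e^{-4q}/4$ we have $\lambda S\ge q/10-\log2\ge q/20$. On this event,
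$$
|S|/\sqrt K\ge\gamma\sqrt q/30\ge\psi/30.
$$

The integer $K$ depends on $j$, but one value serves a subset of $T$ of $\pi'$-measure at least $e^{-q}/q^2$. Fix this value. Draw $J\sim\pi'$ and $I_1,\dots,I_K\sim\pi$ independently, and put $Z=K^{-1/2}\sum_s(X_{I_s}-X\pi)$.

Split $X_J^\top Z$ using $G=A^\tau+R^\tau$. The first part has absolute value at least $\psi/30$ with probability at least $e^{-5q}/(4q^2)\ge2e^{-6q}$. By (3), the second part has expected absolute value at most $2q\tau e^{-20q}$, so it exceeds $\tau$ with probability at most $e^{-6q}$. Since $K\le q^2\le e^q$, (1) and (13) now give
$$
e^{-6}(\psi/30-\tau)\le\|X_J^\top Z\|_{L^q}\le\sqrt{\tau\|Z^\top Z'\|_{L^q}}\le C\sqrt{1+B}\,\tau.
$$

**Final Step.** Step 3 shows that $B\le C\sqrt{1+B}$. Since $B$ is finite, it is bounded by an absolute constant. This proves (a), and (13) then proves (b). ∎

## Appendix C: Proof of Lemma 3

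Write $D=D(\mu)$. For a vector $x$, let
$$
\mathcal L(x)=\{j:|X_j^\top x|>\sqrt{2\mu}\,\|x\|_2\}.
$$
If this set has $m\ge1$ elements, the largest eigenvalue of its Gram matrix exceeds $2\mu m$. By Gershgorin's theorem it is at most $D+\mu m$. Hence $|\mathcal L(x)|\le D/\mu$.

Let $N(x)$ be the average of the $D$ largest $|X_j^\top x|$. This is a seminorm. For a standard Gaussian vector $g$, put $V(g)=\sum_tg_tz_tv_t$. Gaussian symmetrization gives $\mathbb EN(v)\le\sqrt{2\pi}\,\mathbb EN(V(g))$.

Condition on the $v_t$. Then $\mathbb E\|V(g)\|_2^2\le2\mu$, and each $f_j(g)=X_j^\top V(g)$ is centered Gaussian with standard deviation at most $2\mu$. Let $h$ be an independent copy of $g$, so that $g^\pm=(g\pm h)/\sqrt2$ are independent standard Gaussian vectors. We have
$$
|f_j(g)|\le|f_j(h)|+\sqrt2\min\{|f_j(g^+)|,|f_j(g^-)|\}.
$$
With $r=2\mu\sqrt{2\log(1/\mu)}$, the minimum is at most
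$$
\sqrt{2\mu}\,\|V(g^+)\|_2+r+\mathbf 1\{j\in\mathcal L(V(g^+))\}\,(|f_j(g^-)|-r)_+ .
$$

Average over the $D$ indices that define $N(V(g))$. They are independent of $h$. For the last term, extend the sum to all of $\mathcal L(V(g^+))$, which is independent of $g^-$. Since
$$
\mathbb E(|f_j(g^-)|-r)_+\le2\mu e^{-r^2/(8\mu^2)}=2\mu^2,
$$
we obtain
$$
\mathbb EN(V(g))\le2\mu+\sqrt2\,(2\mu+r+2\mu)\le C\mu\sqrt{\log(1/\mu)}.
$$

Changing one $v_t$ changes $N(v)$ by at most $4\mu|z_t|$. The bounded differences inequality therefore gives $N(v)\le C\mu\sqrt{\log(1/(\mu\delta))}$ with probability at least $1-\delta$. Fewer than $D/4$ of the $|X_j^\top v|$ can exceed $4N(v)$. ∎
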